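\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Likelihood ratios and consistent drift estimation\\ for the Rosenblatt random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bertin, Torres and Tudor proved the strong consistency of a maximum likelihood estimator (MLE) for the drift of a random walk that approximates the Rosenblatt process. We give a short proof of their theorem under the same assumption. It applies Markov's inequality to two likelihood ratios and uses no martingale convergence theorem. The resulting bound also gives $L^p$ consistency for every $p\ge1$, which they left open.
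\end{abstract}

{\bf AMS Classification Numbers: } 60G18, 62F12, 62M09.

\section{Introduction}

Self-similar processes with stationary increments are standard models for long memory. The Gaussian example is the fractional Brownian motion. The best known non-Gaussian example with the same covariance is the Rosenblatt process $Z^H$, $H\in(\frac12,1)$, which arises in the non-central limit theorems of \cite{DM} and \cite{Ta}. Its main properties can be found in \cite{Tu}.

For the model
\[
Y_t=at+Z^H_t
\]
no explicit likelihood is available. Bertin, Torres and Tudor \cite{BTT} therefore replaced $Z^H$ by the random walk of \cite{ToTu}, built on normal variables so that each step is Gaussian given the past. From $N^\alpha$ observations at spacing $\frac1N$ they constructed a pseudo-MLE $\hat a_N$ of the drift $a$. Their main result, Theorem 1 of \cite{BTT}, is that $\hat a_N\to a$ almost surely. Its assumption, stated in their Lemma 1, is $\alpha>2-2H$, which covers every $\alpha\ge1$. Random walks have since been used to estimate the drift in other long memory models (see \cite{BTT2}, \cite{ABRT}).

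The error $\hat a_N-a$ has the form of a martingale divided by its bracket, except that neither is integrable. The proof in \cite{BTT}, the only one we know, has two parts. The growth of the bracket and of a suitable fractional power of it is obtained from the inequality between harmonic and arithmetic means and from moments of high order. The numerator is then compared with a power of the bracket by the Robbins--Siegmund convergence theorem. This gives no control of moments, and $L^p$ consistency is posed there as an open problem, even for $p=1$.

Our purpose is to replace both parts by one observation, made at fixed $N$. If $\hat a_N$ misses $a$ by $\eps$ or more, then either one of the conditional variances is large, or one of the two likelihood ratios at $a\pm\eps$ is large. The first event is unlikely because the conditional variances are squares of Gaussian variables. The second is unlikely because a likelihood ratio has mean one.

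The tools are classical. Proving consistency through likelihood ratios goes back to Wald \cite{Wa}. The closest method is that of de la Pe\~na \cite{dlP}, who bounds the ratio of a martingale to its bracket on the event that the bracket is large. Bercu and Touati \cite[Theorem 4.2, Remark 4.2 and Section 5]{BeTo} give a conditionally Gaussian version and apply it to least squares estimators. Our treatment of the second event is an instance of their argument, and we write it out in full. What we add is that, for the present model, it needs only a union bound to prove the whole theorem and to settle the $L^p$ question.

The plan is the following. Section 2 describes the model and the estimator. Section 3 proves strong consistency and then $L^p$ consistency. The Appendix gives the formula for the Rosenblatt kernel.

\section{Preliminaries}

Fix $H\in(\frac12,1)$. The variable $Z^H_t$ is the double Wiener--It\^o integral of a kernel $F_t\in L^2(\mathbb{R}_+^2)$. We use only the following standard properties (see the Appendix): $F_t$ is symmetric, it is positive on $(0,t)^2$ and zero elsewhere, and
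\begin{equation}\label{iso}
2\,\|F_t-F_s\|^2_{L^2(\mathbb{R}_+^2)}=|t-s|^{2H}.
\end{equation}

Let $\xi_1,\xi_2,\ldots$ be independent $N(0,1)$ variables. For an integer $N\ge1$ put $I_i=(\frac{i-1}N,\frac iN]$, and let $n$ be the integer part of $N^\alpha$, where $\alpha>0$. The observations in \cite{BTT} are $Y_j=a\frac jN+Z^{H,N}_{j/N}$, $0\le j\le n$, where $Z^{H,N}_0=0$, $Z^{H,N}_{1/N}=N^{-H}\xi_1$ and
\[
Z^{H,N}_{j/N}=N\sum_{i,k=1;\,i\ne k}^{j}\Big(\int_{I_i\times I_k}F_{j/N}\Big)\xi_i\xi_k,\qquad j\ge2 .
\]
Collecting the terms that contain $\xi_{j+1}$, we get
\begin{equation}\label{model}
Y_{j+1}-Y_j=\frac aN+f_j+g_j\xi_{j+1},\qquad 0\le j<n,
\end{equation}
where $f_j$ is a function of $\xi_1,\ldots,\xi_j$ whose form will play no role, and
\[
g_0=N^{-H},\qquad g_j=2N\sum_{i=1}^j\Big(\int_{I_i\times I_{j+1}}F_{(j+1)/N}\Big)\xi_i\quad (j\ge1).
\]

The next bound is also used in \cite{BTT}. We include its proof, which is the Cauchy--Schwarz argument of \cite{So} and \cite[Proposition 2]{ToTu}.

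\begin{lemma}\label{var}
For $j\ge1$, the variable $N^Hg_j$ is centered Gaussian with variance in $(0,1]$.
\end{lemma}
\begin{proof}
It is a linear combination of $\xi_1,\ldots,\xi_j$ with positive coefficients, so only the upper bound needs proof. Let $s=\frac jN$ and $t=\frac{j+1}N$. The rectangle $R=(0,s]\times(s,t]$ is disjoint from its mirror image in the diagonal, and $F_s$ vanishes on both. By Cauchy--Schwarz, symmetry and (\ref{iso}),
\[
\E g_j^2=4N^2\sum_{i=1}^j\Big(\int_{I_i\times I_{j+1}}F_t\Big)^2\le4\int_RF_t^2\le2\,\|F_t-F_s\|^2_{L^2(\mathbb{R}_+^2)}=N^{-2H}.
\]
\end{proof}

In particular, almost surely no $g_j$ vanishes. As in \cite{BTT}, the variables $f_j$ and $g_j$ are treated as given, and the estimator is the maximizer of
\[
L(\theta)=\prod_{j=0}^{n-1}\frac1{\sqrt{2\pi g_j^2}}\exp\Big(-\frac{(Y_{j+1}-Y_j-f_j-\theta/N)^2}{2g_j^2}\Big),
\]
that is,\footnote{Formula (9) of \cite{BTT} is printed with an extra term $-a/N$ in the numerator. The likelihood that precedes it and the error formula that follows it show that (\ref{est}) is meant.}
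\begin{equation}\label{est}
\hat a_N=N\,\frac{\sum_{j=0}^{n-1}(Y_{j+1}-Y_j-f_j)/g_j^2}{\sum_{j=0}^{n-1}1/g_j^2}.
\end{equation}
By (\ref{model}),
\begin{equation}\label{err}
\hat a_N-a=\frac AT,\qquad\text{where}\quad A=\frac1N\sum_{j=0}^{n-1}\frac{\xi_{j+1}}{g_j},\quad T=\frac1{N^2}\sum_{j=0}^{n-1}\frac1{g_j^2}.
\end{equation}

\section{MLE and likelihood ratios}

For $h\in\mathbb{R}$, the likelihood ratio $L(a+h)/L(a)$ equals
\[
\Lambda(h)=e^{hA-h^2T/2}=\prod_{j=0}^{n-1}e^{u_j\xi_{j+1}-u_j^2/2},\qquad u_j=\frac h{Ng_j}.
\]
Here $u_j$ depends only on $\xi_1,\ldots,\xi_j$, and $\E\, e^{u\xi_{j+1}-u^2/2}=1$ for every real $u$. Integrating out $\xi_n,\xi_{n-1},\ldots,\xi_1$ in this order therefore gives
\begin{equation}\label{one}
\E\Lambda(h)=1 .
\end{equation}
All the factors are positive, so no integrability of $A$ or $T$ is required.

We can now prove the theorem of \cite{BTT}.

\begin{theorem}\label{main}
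Let $r_N=\sqrt n\,N^{H-1}$. For every $N\ge1$ and $\eps>0$,
\begin{equation}\label{tail}
\pr\left(|\hat a_N-a|\ge\eps\right)\le2n\,e^{-\eps r_N/2}.
\end{equation}
Consequently, if $\alpha>2-2H$, then $\hat a_N\to a$ almost surely as $N\to\infty$.
\end{theorem}
\begin{proof}
Put $x=\eps r_N$. We may assume $x\ge1$, since otherwise the right side of (\ref{tail}) exceeds $1$. Suppose that $|\hat a_N-a|\ge\eps$ and that $N^{2H}g_j^2\le x$ for all $j<n$ (this is automatic for $j=0$). Then (\ref{err}) gives $|A|\ge\eps T$ and $T\ge r_N^2/x$, whence
\[
\eps|A|-\frac{\eps^2T}2\ \ge\ \frac{\eps^2T}2\ \ge\ \frac x2 .
\]
So one of $\Lambda(\eps)$ and $\Lambda(-\eps)$ is at least $e^{x/2}$. It follows that
\[
\pr\left(|\hat a_N-a|\ge\eps\right)\le\sum_{j=1}^{n-1}\pr\left(|N^Hg_j|>\sqrt x\right)+\pr\left(\Lambda(\eps)+\Lambda(-\eps)\ge e^{x/2}\right).
\]
Each of these $n$ terms is at most $2e^{-x/2}$: the first $n-1$ by Lemma \ref{var} and the Gaussian tail bound, the last by (\ref{one}) and Markov's inequality. This is (\ref{tail}).

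If $\alpha>2-2H$, then $r_N\sim N^{\alpha/2+H-1}$ grows like a positive power of $N$. Hence (\ref{tail}) is summable in $N$ for every $\eps>0$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

The same inequality answers the question raised at the end of Section 3 of \cite{BTT}.

\begin{corollary}
For every $p\ge1$ and $N\ge1$,
\[
\left(\E|\hat a_N-a|^p\right)^{1/p}\le\frac2{r_N}\left(\log(2n)+\Gamma(p+1)^{1/p}\right).
\]
In particular, if $\alpha>2-2H$, then $\hat a_N\to a$ in $L^p$.
\end{corollary}
\begin{proof}
Let $D$ be the positive part of $\frac12r_N|\hat a_N-a|-\log(2n)$. By (\ref{tail}), $\pr(D\ge y)\le e^{-y}$ for $y>0$, so $\E D^p\le\int_0^\infty py^{p-1}e^{-y}dy=\Gamma(p+1)$. Now apply Minkowski's inequality to $|\hat a_N-a|\le\frac2{r_N}(\log(2n)+D)$.
\end{proof}

\begin{remark}
Each $N$ is treated separately. Theorem \ref{main} therefore remains true if a different sequence $(\xi_i)$ is used for each $N$, whatever the dependence between these sequences. As in \cite{BTT}, the results concern the random walk model (\ref{model}) and not the model driven by $Z^H$ itself.
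\end{remark}

\section*{Appendix: The kernel of the Rosenblatt process}

We recall the representation of \cite[Proposition 1]{Tu} and the computation of its normalization given there. Let $H'=\frac{H+1}2$, let $\beta$ be the beta function, and put
\[
k(r,u)=\Big(\frac{H'(2H'-1)}{\beta(2-2H',H'-\frac12)}\Big)^{1/2}\Big(\frac ru\Big)^{H'-\frac12}(r-u)^{H'-\frac32}\qquad\text{for }0<u<r,
\]
with $k(r,u)=0$ otherwise. This is the derivative in $r$ of the usual kernel of the fractional Brownian motion of index $H'$. The Rosenblatt kernel is
\[
F_t(u,v)=d(H)\int_0^tk(r,u)k(r,v)\,dr,\qquad d(H)=\frac1{H+1}\Big(\frac{2(2H-1)}H\Big)^{1/2}.
\]
Its symmetry, sign and support can be read from this formula. The classical identity
\[
\int_0^\infty k(r,u)k(r',u)\,du=H'(2H'-1)|r-r'|^{2H'-2}=\frac{H(H+1)}2\,|r-r'|^{H-1}
\]
(see \cite[Section 5.1]{Nu}) and Fubini's theorem give, for $s<t$,
\[
2\,\|F_t-F_s\|^2_{L^2(\mathbb{R}_+^2)}=H(2H-1)\int_s^t\!\!\int_s^t|r-r'|^{2H-2}\,dr\,dr'=(t-s)^{2H},
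\]
which is (\ref{iso}).

\end{document}
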